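# Reversal of Posterior Collapse in a Linear Latent Variable Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising the KL weight $\beta$ of a variational autoencoder is expected to switch latent variables off, never on. We show that this fails at the global minimum of a linear model once more than one decoder variance is learned, and we find exactly where it fails. Let $\kappa(\beta)=\beta+\sqrt{\beta^2-\beta}$. For $1<\beta<\beta'$, some dataset has more active latent variables at $\beta'$ than at $\beta$ if and only if $\kappa(\beta')<2\kappa(\beta)$. Inside this window, the active count can follow any prescribed pattern, up to an additive constant. Two decoder variances already produce every finite sequence of positive counts. Doubling $\beta$ never increases the count, for any data, any latent dimension and any pair of local minima.

## 1 Introduction

A latent variable has *collapsed* when its approximate posterior equals its prior for every input. Otherwise it is *active*. The usual way to control the number of active variables is the weight $\beta$ in the loss (Kingma and Welling, 2013; Higgins et al., 2017)

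$$
L_\beta=\mathbb E_{x,y}\big[-\mathbb E_{q(z|x)}\log p(y|z)\big]+\beta\,\mathbb E_x D_{KL}\big(q(z|x)\,\|\,p(z)\big). \tag{1}
$$

Wang and Ziyin (2022) minimized this loss for a linear encoder and decoder with a single decoder variance, fixed or learned. Their solution is a descending staircase: as $\beta$ grows, the modes collapse in turn and none returns.

Outputs with different units or noise levels are naturally given separate variances, for example one per modality or one per pixel. This raises a simple question. *Can stronger regularization then bring a collapsed latent variable back?* We call an increase in the active count under an increase in $\beta$ a *revival*.

Our contributions are as follows:

- we determine the pairs $1<\beta<\beta'$ between which a linear variational autoencoder (VAE) can have a revival;
- we show that inside this region, any pattern of rises and falls occurs at any prescribed values of $\beta$;
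- we show that two decoder variances suffice for arbitrarily many revivals of arbitrary size;
- we prove that doubling $\beta$ rules out a revival for every target and every latent dimension.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, and Section 5 gives an exact six-dimensional example. Section 6 lists what remains open. Appendix A contains the proofs.

## 2 Related Works

*Collapse thresholds.* Lucas et al. (2019) related the linear VAE to probabilistic PCA. Wang and Ziyin (2022) treated general targets and general $\beta$. Later work covers conditional and hierarchical models (Dang et al., 2024) and training dynamics (Ichikawa and Hukushima, 2024). Li (2026) gives a local stability criterion for partially collapsed nonlinear VAEs, in which a coordinate can reactivate when the decoder variance falls below a residual eigenvalue. These works use isotropic decoder noise. Vu et al. (2026) learn a full decoder covariance and find complete collapse for $\beta>1$. Diagonal covariances lie between these two cases and are used in practice (Rybkin et al., 2021). We know of no earlier result on when they allow a revival.

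*Gaussian rate–distortion theory.* For fixed variances, our problem is reverse water-filling (Cover and Thomas, 2006). The Gaussian information bottleneck has a similar monotone sequence of ranks (Chechik et al., 2005). Separate variances correspond to separate distortion constraints (Xiao and Luo, 2005), for which Chen et al. (2026) bound the rank of the optimal reconstruction. Their bound concerns one given distortion vector, while we compare distortion vectors that the model selects itself.

*Regularization paths.* Variables can leave and re-enter the lasso path (Efron et al., 2004), and that path can have exponentially many pieces (Mairal and Yu, 2012). Our constructions are in the same worst-case spirit, but their mechanism is different and they come with a matching impossibility theorem.

## 3 Problem Setting

We use the model of Wang and Ziyin (2022) and change only the decoder variance. Let $\tilde x$ be the whitened input, so that $\mathbb E[\tilde x\tilde x^\top]=I$. Let $y\in\mathbb R^d$ be the target and $z\in\mathbb R^{d_1}$ the latent variable. The model is

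$$
q(z|x)=\mathcal N(V^\top\tilde x,\Sigma),\qquad p(z)=\mathcal N(0,I),\qquad p(y|z)=\mathcal N(Uz,\Psi),
$$

where $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_{d_1}^2)\succ0$. The output coordinates are partitioned into *groups*. Group $a$ has $n_a$ coordinates, and the diagonal matrix $\Psi$ has a common entry $\psi_a>0$ on them. One group gives the isotropic decoder, and $d$ groups give one variance per coordinate. All of $U,V,\Sigma,\Psi$ are learned.

Put $Z=\mathbb E[y\tilde x^\top]$, $C=ZZ^\top$ and $R=\mathbb E[yy^\top]-C\succeq0$. Up to a constant,

$$
2L_\beta=\mathrm{Tr}(\Psi^{-1}E)+\log\det\Psi+\beta\big(\|V\|_F^2+\mathrm{Tr}\,\Sigma-\log\det\Sigma-d_1\big), \tag{2}
$$

where $E=R+(UV^\top-Z)(UV^\top-Z)^\top+U\Sigma U^\top$ is the second moment of the reconstruction error. The *VAE* is the case $y=x$, where $C=\mathbb E[xx^\top]$ and $R=0$.

**Notation.** We write $\langle X\rangle_a$ for the average of the diagonal entries of $X$ over group $a$. The *thresholds* are $\tau_a=\beta\psi_a$, and $T=\beta\Psi$. For $B\succeq0$, the matrix $\min(B,I)$ is obtained by replacing each eigenvalue $\lambda$ of $B$ with $\min(\lambda,1)$. We set

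$$
B(T)=T^{-1/2}CT^{-1/2},\qquad K(T)=T^{1/2}\min(B(T),I)\,T^{1/2},\qquad w_a(T)=\langle\min(B(T),I)\rangle_a .
$$

Thus $K(T)\preceq C$ and $K(T)\preceq T$. Finally, $\nu(T)$ is the number of eigenvalues of $B(T)$ above $1$. It equals the number of positive eigenvalues of $C-T$, so it cannot increase when $T$ increases.

## 4 Main Results

### 4.1 General Result

Two preliminary propositions reduce the problem to equations for the thresholds. The first adapts the known analysis of linear VAEs (Lucas et al., 2019; Wang and Ziyin, 2022).

**Proposition 1.** *At a local minimum of $L_\beta$ with $r$ active variables,*

$$
r\le\nu(T),\qquad \frac1\beta\ \ge\ \frac{\langle R\rangle_a}{\tau_a}+w_a(T)\quad\text{for every group }a.
$$

*If $r<d_1$ or $d_1\ge d$, all these inequalities are equalities.*

**Proposition 2.** *Consider a VAE with $C\succ0$, $d_1\ge d$ and $\beta>1$. The system*

$$
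w_a(T)=1/\beta\quad\text{for every group }a \tag{3}
$$

*has exactly one solution $T_\beta$. The loss attains its minimum. Every local minimum is global and has exactly $r(\beta):=\nu(T_\beta)$ active variables.*

*Proof sketch.* We express the loss through the error covariance and apply Jensen's inequality after a simultaneous diagonalization. This is the geodesic convexity argument used in covariance estimation (Wiesel, 2012). $\square$

With one group, Eq. (3) forces the threshold to increase with $\beta$, which gives the known staircase. With several groups, one threshold may fall while another rises.

### 4.2 When Revival Is Impossible

The map $B\mapsto\min(B,I)$ does not preserve the matrix order. The next lemma bounds how far it can fail to do so. For $0\le k\le1$, define

$$
\omega(k)=1-\Big(\frac{1+\sqrt{1-k}}{2}\Big)^2 .
$$

**Lemma 1.** *Let $0\preceq X\preceq I$ and $B\succeq uX$ with $u\ge1$. For every unit vector $e$,*

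$$
e^\top\min(B,I)\,e\ \ge\ \omega(e^\top Xe).
$$

*The inequality is strict if $u>1$ and $e^\top Xe>0$.*

For $\beta\ge1$, let $\kappa(\beta)=\beta+\sqrt{\beta^2-\beta}$. Since $1/\kappa(\beta)=1-\sqrt{1-1/\beta}$, we have

$$
1/\beta'>\omega(1/\beta)\iff\kappa(\beta')<2\kappa(\beta). \tag{4}
$$

**Theorem 1.** *Fix the data, the groups and the latent dimension. Let $r$ and $r'$ be the active counts at any local minima of $L_\beta$ and $L_{\beta'}$. Then $r'\le r$ in each of the following cases:*

1. *$y=x$, $\beta>1$ and $\kappa(\beta')\ge2\kappa(\beta)$;*
2. *$y$ is arbitrary, $\beta\ge9/8$ and $\kappa(\beta')\ge2\kappa(\beta)$;*
3. *$y$ is arbitrary, $\beta>0$ and $\beta'\ge2\beta$.*

*Proof sketch.* A revival requires some threshold to fall. We apply Lemma 1 to the group whose threshold falls by the largest factor. $\square$

### 4.3 When Revival Is Possible

In any shorter window, the changes in the count are unrestricted.

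**Theorem 2.** *Let $1<\beta_1<\dots<\beta_m$ satisfy $\kappa(\beta_m)<2\kappa(\beta_1)$, and let $r_1,\dots,r_m$ be any nonnegative integers. There are a covariance $C\succ0$ and an integer $N$ such that the VAE with one variance per coordinate and $d_1\ge d$ satisfies*

$$
r(\beta_l)=N+r_l\qquad(l=1,\dots,m).
$$

*Proof sketch.* The equality case of Lemma 1 yields a three-coordinate block with one active mode. This mode changes direction at a chosen value of $\beta$. A mixture of such blocks lets the threshold of one group grow slightly more slowly than that of a much larger group. After finitely many groups, we reach a threshold that is constant over $\beta_1,\dots,\beta_m$ and can be perturbed freely. We move it up and down across independent modes. A Hadamard rotation then removes the need to tie variances within groups. $\square$

**Corollary 1.** *For $1<\beta<\beta'$, some linear VAE has a revival from $\beta$ to $\beta'$ if and only if $\kappa(\beta')<2\kappa(\beta)$.*

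The window ends at $\beta'=1/\omega(1/\beta)$:

| $\beta$ | $\to1$ | $9/8$ | $2$ | $4$ | $10$ |
|---|---|---|---|---|---|
| end of the window | $\to4/3$ | $9/5$ | $\approx3.68$ | $\approx7.72$ | $\approx19.74$ |

The ratio of the endpoints tends to $2$ as $\beta\to\infty$. The constant in case 3 of Theorem 1 is therefore optimal.

### 4.4 Two Decoder Variances

Theorem 2 uses many variances and a large offset $N$. Neither is needed if we may choose the values of $\beta$.

**Theorem 3.** *Let $r_1,\dots,r_m$ be any positive integers, and let $d=2(m+\max_l r_l)+2$. There are a covariance $C\succ0$ on $\mathbb R^d$, a partition into two groups, and weights $2<\beta_1<\dots<\beta_m$ such that the VAE with $d_1\ge d$ satisfies $r(\beta_l)=r_l$ for all $l$.*

*Proof sketch.* We couple one coordinate of the second group weakly to $m$ coordinates of the first, at widely separated scales. Each coupling makes the first threshold oscillate once. $\square$

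For example, the optimal count can read $1,100,1,100,\dots$ as $\beta$ increases. Positivity cannot be dropped, because complete collapse is permanent. Indeed, if $r(\beta)=0$, then $C\preceq T_\beta$. For $\beta'>\beta$, the matrix $(\beta'/\beta)T_\beta$ then solves Eq. (3), so $r(\beta')=0$.

### 4.5 Implications

**The cause of revival.** A latent variable that serves two groups must divide its capacity between them. When the learned variance of one group rises, that variable turns toward the other group. The error of the other group falls, and so does its learned variance. If this fall outweighs the rise in $\beta$, a collapsed mode crosses the threshold.

By Proposition 2, the effect is not a failure of optimization. It is also not caused by the limited capacity of linear maps.

**Corollary 2.** *Let $y=x\sim\mathcal N(0,C)$ with $C\succ0$, and let $\beta>1$. Minimize Eq. (1) over all encoders, all priors, and all decoders $\mathcal N(f(z),\Psi)$ with the given groups. The linear solution of Proposition 2 is optimal, and at every minimizer the covariance of $f(z)$ has rank $r(\beta)$.*

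**Insights for practice.** For the linear model, the results show that:

- a sweep that doubles $\beta$ at each step sees a nonincreasing count, whichever local minima it finds;
- a finer sweep can see the count rise even when every run is optimal;
- the value of $\beta$ at which a mode first collapses need not be the value at which it disappears for good.

## 5 Numerical Examples

The following example can be checked by hand. Take $d=d_1=6$, with groups $\{1,2,3,4\}$ and $\{5,6\}$. The nonzero entries of $C$ are

$$
C_{11}=45,\quad C_{15}=C_{51}=490,\quad C_{55}=6900,\quad C_{22}=10.258,\quad C_{33}=C_{44}=0.359,\quad C_{66}=0.4 .
$$

The table gives two exact solutions of Eq. (3).

| | $\beta=5200/2623\approx1.98$ | $\beta=20000/9659\approx2.07$ |
|---|---|---|
| $(\tau_1,\tau_2)$ | $(10.4,\ 41.6)$ | $(10,\ 4000/9)$ |
| eigenvalues of $B$ on coordinates $1,5$ | $2200/13,\ \ 25/26$ | $96/5,\ \ 33/40$ |
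| squared first entry of the top eigenvector | $1/50$ | $1/5$ |
| diagonal of $\min(B,I)$ at $1,5$ | $1251/1300,\ \ 1299/1300$ | $0.86,\ \ 0.965$ |
| $w_1=w_2$ | $2623/5200$ | $9659/20000$ |
| $r(\beta)$ | $1$ | $2$ |

The shared variable turns toward coordinate 1, and $\tau_1$ falls below $C_{22}$.

At $\beta=3/2$, Eq. (3) gives $8/3\le2+0.718/\tau_1$, so $\tau_1<C_{22}$ there too. The mode carried by coordinate 2 is thus active at $\beta=1.5$, collapsed at $\beta\approx1.98$, and active again at $\beta\approx2.07$.

## 6 Outlook

We have found the exact region in which stronger regularization can increase the active dimension of a linear VAE. For general targets, the region is exact when $\beta\ge9/8$, and below that value we have only a bound. The exact window for a fixed number of groups is also open, as is the smallest possible offset in Theorem 2. Our constructions are worst cases and do not show how often revival occurs on natural data.

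## A Proofs

### A.1 Proof of Proposition 1

Put $\tilde U=T^{-1/2}U$, $\tilde Z=T^{-1/2}Z$, $B=B(T)$, $G=\tilde U^\top\tilde U$ and $H=V^\top V$. For fixed $\Psi$, the function $2L_\beta/\beta$ equals a constant plus

$$
J=\|\tilde UV^\top-\tilde Z\|_F^2+\mathrm{Tr}(G\Sigma)+\mathrm{Tr}\,H+\mathrm{Tr}\,\Sigma-\log\det\Sigma .
$$

The stationarity conditions of $L_\beta$ are

$$
\tilde U(H+\Sigma)=\tilde ZV,\qquad V(G+I)=\tilde Z^\top\tilde U,\qquad \sigma_j^{-2}=1+G_{jj},\qquad \psi_a=\langle E\rangle_a. \tag{5}
$$

The first two give $G(H+\Sigma)=\tilde U^\top\tilde ZV=(G+I)H$. Hence $G\Sigma=H$ is symmetric, and $G_{ij}\ne0$ implies $\sigma_i=\sigma_j$.

If $\sigma_i=\sigma_j$ with $i\neq j$, rotating columns $i,j$ of both $\tilde U$ and $V$ preserves the loss. Small rotations therefore give local minima, and Eq. (5) shows that they preserve $G_{ii}$. The derivative of $G_{ii}$ with respect to the angle is $\pm2G_{ij}$. Thus $G$ is diagonal, and Eq. (5) gives

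$$
\Sigma=(I+G)^{-1},\qquad H=I-\Sigma,\qquad U=ZV,\qquad V=\tilde Z^\top\tilde U\Sigma,\qquad E=R+C-UU^\top. \tag{6}
$$

A zero column $\tilde u_j$ has $v_j=0$ and $\sigma_j=1$, so its variable is collapsed. A nonzero column has $\sigma_j<1$, so its variable is active. By Eq. (6), the nonzero columns are orthogonal eigenvectors of $B$ with eigenvalues $1+\|\tilde u_j\|^2>1$. Hence $r\le\nu(T)$.

Moreover, $B-\tilde U\tilde U^\top$ is obtained from $B$ by lowering these $r$ eigenvalues to $1$. Therefore $E\succeq R+K(T)$, with equality if $r=\nu(T)$. Together with $\tau_a/\beta=\langle E\rangle_a$, this gives the inequalities.

It remains to show that $r=\nu(T)$ in the two stated cases. Suppose $r<d_1$ and $r<\nu(T)$. Take a collapsed index $j$, and a unit eigenvector $f$ of $B$ with eigenvalue $\lambda>1$ that is orthogonal to all columns of $\tilde U$. Setting $\tilde u_j=\varepsilon f$ and $v_j=\varepsilon\tilde Z^\top f/\sqrt\lambda$ changes $J$ by $2\varepsilon^2(1-\sqrt\lambda)+\varepsilon^4$. This is negative for small $\varepsilon$, a contradiction. Finally, if $r=d_1\ge d$, then $r\le\nu(T)\le d$ forces equality. $\square$

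### A.2 Proof of Proposition 2

Here $Z$ is square and invertible. For $0\prec K\preceq C$, define

$$
\Phi(K)=d+\sum_an_a\log\langle K\rangle_a+\beta\log\frac{\det C}{\det K}.
$$

**Existence.** Given any parameters, let $K=Z(I+V\Sigma^{-1}V^\top)^{-1}Z^\top$. Completing the square in $U$ gives $E\succeq K$. Also,

$$
\mathrm{Tr}(H+\Sigma)-d_1-\log\det\Sigma\ \ge\ \log\frac{\det(H+\Sigma)}{\det\Sigma}=\log\frac{\det C}{\det K}.
$$

Minimizing over $\Psi$ now shows that $2L_\beta\ge\Phi(K)$.

Conversely, given $K$, write $I-Z^{-1}KZ^{-\top}=VV^\top$, where $V$ has $d_1$ orthogonal columns, some possibly zero. The choices $\Sigma=I-V^\top V$, $U=ZV$ and $\psi_a=\langle K\rangle_a$ give $E=K$ and $2L_\beta=\Phi(K)$. By Eq. (6) and Proposition 1, the same computation gives $2L_\beta=\Phi(K(T))$ at every local minimum.

Hadamard's inequality and the AM–GM inequality give $\sum_an_a\log\langle K\rangle_a\ge\log\det K$. Since $\beta>1$, the sublevel sets of $\Phi$ are compact. Hence $L_\beta$ has a global minimum, and its thresholds solve Eq. (3) by Proposition 1.

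**Uniqueness.** Let $T$ solve Eq. (3) and put $K_0=K(T)$, so that $\langle K_0\rangle_a=\tau_a/\beta$. We show that $K_0$ is the only minimizer of $\Phi$. This determines $T$ and proves the remaining claims.

Given $0\prec K\preceq C$, write $K_0=SS^\top$ and $K=SDS^\top$, with $S$ invertible and $D$ positive diagonal. Let $m_j=(S^\top T^{-1}S)_{jj}$. Since $K_0\preceq T$, we have $m_j\le1$.

The ratio $\langle K\rangle_a/\langle K_0\rangle_a$ is an average of the $D_{jj}$ with weights $\beta\sum_{i\in a}S_{ij}^2/(n_a\tau_a)$. Jensen's inequality gives

$$
\begin{aligned}
\frac{\Phi(K)-\Phi(K_0)}{\beta}
&\ge\sum_j(1-m_j)(-\log D_{jj})\\
&\ge\sum_j(1-m_j)(1-D_{jj})=\mathrm{Tr}\big[(K_0^{-1}-T^{-1})(K_0-K)\big].
\end{aligned}
$$

The definition of $K(T)$ gives $(K_0^{-1}-T^{-1})(C-K_0)=0$. The last trace therefore equals $\mathrm{Tr}[(K_0^{-1}-T^{-1})(C-K)]\ge0$.

Suppose $\Phi(K)=\Phi(K_0)$ and $D$ has a diagonal entry $\delta\ne1$. Let $\mathcal J=\{j:D_{jj}=\delta\}$. Equality in the second inequality gives $m_j=1$ on $\mathcal J$. Equality in Jensen's inequality means that, in each group, the rows of $S$ either all vanish on $\mathcal J$ or all vanish outside $\mathcal J$.

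Let $n'$ be the number of rows of the second kind. Since $S$ is invertible, $n'\le|\mathcal J|$. But then $|\mathcal J|=\sum_{j\in\mathcal J}m_j=n'/\beta<|\mathcal J|$. This contradiction shows that $K=K_0$. $\square$

### A.3 Proof of Lemma 1

For a unit vector $v$, put $\theta(v)=\arccos\sqrt{v^\top Xv}\in[0,\pi/2]$. The map $v\mapsto(X^{1/2}v,(I-X)^{1/2}v)$ is an isometry, and $\theta(v)$ is the angle between the image of $v$ and the first summand. Hence $|\theta(v)-\theta(v')|$ is at most the angle between $v$ and $v'$.

Project $e$ onto the span of the eigenvectors of $B$ with eigenvalue at most $1$. If the projection vanishes, then $e^\top\min(B,I)e=1$, while $\omega\le3/4$. Otherwise write the projection as $sb$, with $s>0$ and $\|b\|=1$. Put $\varphi=\theta(e)$ and $\vartheta=\theta(b)$. Then

$$
e^\top\min(B,I)e=1-s^2+s^2b^\top Bb\ \ge\ 1-s^2+us^2\cos^2\vartheta\ \ge\ 1-s^2\sin^2\vartheta. \tag{7}
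$$

Since $s=e^\top b\le\cos(\vartheta-\varphi)$,

$$
s\sin\vartheta\le\cos(\vartheta-\varphi)\sin\vartheta=\frac{\sin(2\vartheta-\varphi)+\sin\varphi}{2}\le\frac{1+\sin\varphi}{2}. \tag{8}
$$

As $\sin\varphi=\sqrt{1-e^\top Xe}$, the bound follows.

Now let $u>1$ and $\varphi<\pi/2$. The last step of Eq. (7) is strict if $\vartheta<\pi/2$, and the last step of Eq. (8) is strict if $\vartheta=\pi/2$. $\square$

### A.4 Proof of Theorem 1

Suppose $r'>r$, and let $T,T'$ be the two threshold matrices. Then $r<d_1$, so Proposition 1 holds with equality at $\beta$. Thus $\nu(T')\ge r'>r=\nu(T)$, which implies $u:=\max_a\tau_a/\tau'_a>1$.

Fix a group $a$ attaining this maximum, and set

$$
X=u^{-1}T'^{-1/2}K(T)\,T'^{-1/2},\qquad k=w_a(T),\qquad\rho=\langle R\rangle_a/\tau_a .
$$

Since $K(T)\preceq T\preceq uT'$, we have $0\preceq X\preceq I$. Since $K(T)\preceq C$, we have $uX\preceq B(T')$. Also $\langle X\rangle_a=k$ and $\rho+k=1/\beta$.

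The function $\omega$ is convex, with $\omega(0)=0$ and $\omega'(k)=\frac14+\frac1{4\sqrt{1-k}}$. Apply Lemma 1 to each coordinate vector of group $a$ and average. This gives $w_a(T')\ge\omega(k)$, strictly if $k>0$. At least one of $\rho,k$ is positive, so Proposition 1 at $\beta'$ yields

$$
1/\beta'\ \ge\ u\rho+w_a(T')\ >\ \rho+\omega(k).
$$

In case 1, $\rho=0$, so $1/\beta'>\omega(1/\beta)$. In case 2, the same conclusion holds because $\omega'\le1$ on $[0,8/9]$. By Eq. (4), both cases contradict $\kappa(\beta')\ge2\kappa(\beta)$. In case 3, the bound $\omega(k)\ge k/2$ gives $\beta'<2\beta$, again a contradiction. $\square$

### A.5 Proof of Theorem 2

We first build a model with tied variances and untie them in the last step. We use the Poincaré–Miranda theorem (see Kulpa, 1997): if continuous functions $f_1,\dots,f_k$ on a box in $\mathbb R^k$ satisfy $f_i>0$ on the lower $i$-th face and $f_i<0$ on the upper $i$-th face, they have a common zero.

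**Step 1: blocks with one strong mode.** For vectors $v\neq0$ and $p$, the *block $(v,p)$* is the covariance $Mvv^\top+pp^\top$. Put $\tilde v=T^{-1/2}v$, $\tilde p=T^{-1/2}p$ and $\hat v=\tilde v/\|\tilde v\|$. Let $T$ range over a compact set of positive diagonal matrices on which $\|\tilde p\|<1$.

For large $M$, one eigenvalue of $B=M\tilde v\tilde v^\top+\tilde p\tilde p^\top$ exceeds $1$, and the others are at most $\|\tilde p\|^2$. We claim that, uniformly as $M\to\infty$,

$$
\min(B,I)\to\hat v\hat v^\top+p_\perp p_\perp^\top,\qquad p_\perp=(I-\hat v\hat v^\top)\tilde p. \tag{9}
$$

Let $f$ be the top unit eigenvector of $B$ and let $Q=I-ff^\top$. Then $ff^\top\to\hat v\hat v^\top$ and $\min(B,I)=ff^\top+QBQ$. The identity $QBf=0$ reads $M(\tilde v^\top f)Q\tilde v=-(\tilde p^\top f)Q\tilde p$, so $Q\tilde v=O(1/M)$. This proves Eq. (9).

**Step 2: a nearly extremal block.** For $p,v\in\mathbb R^2$, write $\Delta=p_1v_2-p_2v_1$. We choose these vectors so that

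$$
\|v\|=1,\qquad v_1v_2\ne0,\qquad\|p\|<1,\qquad p_1^2>1/\beta_1,\qquad v_1^2+v_2^2\Delta^2<1/\beta_m. \tag{10}
$$

To do so, take $\varphi\in(0,\pi/2)$ with $\cos^2\varphi=1/\beta_1$, and put $\vartheta=\pi/4+\varphi/2$. For $p=(\cos\varphi,\sin\varphi)$ and $v=(\cos\vartheta,\sin\vartheta)$, Eq. (4) gives

$$
v_1^2+v_2^2\Delta^2=1-\sin^2\vartheta\cos^2(\vartheta-\varphi)=\omega(1/\beta_1)<1/\beta_m.
$$

A small perturbation of $p$ that raises $p_1$ and lowers $\|p\|$ now gives Eq. (10).

For $s,t>\|p\|^2$, define

$$
F_0(s)=\frac{p_1^2}{s},\qquad F_1(s,t)=1-\Big(1-\frac{v_1^2t}{v_1^2t+v_2^2s}\Big)\Big(1-\frac{\Delta^2}{v_1^2t+v_2^2s}\Big).
$$

The two fractions in $F_1$ are $\hat v_1^2$ and $\|p_\perp\|^2$ for $T=\mathrm{diag}(s,t)$, and both are less than $1$. Thus $F_1$ is the first diagonal entry of the limit in Eq. (9). Both $F_0$ and $F_1$ strictly decrease in $s$, and $F_1(s,s)=v_1^2+v_2^2\Delta^2/s$.

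**Step 3: a chain of threshold paths.** For $s,t\in(\|p\|^2,\infty)^m$, put

$$
\pi_l(s,t)=\frac{F_0(s_l)-1/\beta_l}{F_0(s_l)-F_1(s_l,t_l)} .
$$

Call $(s,t)$ *admissible* if all the denominators are positive and $0<\pi_1<\dots<\pi_m<1$. This is an open condition.

For $0\le\alpha\le1$, let $s(\alpha)_l=(\beta_l/\beta_1)^\alpha$. We check that $(s(\alpha),s(\alpha))$ is admissible. For this pair,

$$
\pi_l=\frac{p_1^2-s_l/\beta_l}{p_1^2-v_1^2s_l-v_2^2\Delta^2}.
$$

The numerator is at least $p_1^2-1/\beta_1>0$. The denominator exceeds the numerator, by Eq. (10) and $s_l\ge1$. The numerator is nondecreasing in $l$, strictly if $\alpha<1$. The denominator is nonincreasing in $l$, strictly if $\alpha>0$. Admissibility follows.

By compactness, there is a chain $t^1=s(1),t^2,\dots,t^{h-1}=s(0)$ in which every pair $(t^a,t^{a-1})$ is admissible. Append the path

$$
t^h_l=1-\delta r_l,
$$

with $\delta>0$ so small that $(t^h,t^{h-1})$ is admissible too. For $2\le a\le h$, write $\pi^a_l=\pi_l(t^a,t^{a-1})$, $\pi^a_0=0$ and $\pi^a_{m+1}=1$. Also choose numbers

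$$
1=c_1>1/\beta_1>c_2>1/\beta_2>\dots>c_m>1/\beta_m>c_{m+1}=0 .
$$

**Step 4: the data.** Let $n$ be a large power of two. We use groups $0,1,\dots,h$, of sizes $n_0=n^h$, $n_1=n^{h+1}$ and $n_a=n^{h+1-a}$ for $a\ge2$. The covariance is a direct sum of blocks, assigned in the following order. All proportions are up to rounding.

1. In group $h$, take $\max_l r_l$ independent *probes*. Probe $i$ has variance $1-\delta(i-\frac12)$.
2. For $a=h,h-1,\dots,2$, join each unused coordinate of group $a$ with an unused coordinate of group $a-1$ and one of group $0$, in that order. Give this triple the block $\big((v_1,v_2,n^{k-1/2}),(p_1,p_2,0)\big)$. Use type $k\in\{1,\dots,m+1\}$ in proportion $\pi^a_k-\pi^a_{k-1}$.
3. Join each unused coordinate of group $0$ with an unused coordinate of group $1$. Give this pair the block $((n^k,1),0)$. Use type $k\in\{1,\dots,m\}$ in proportion $c_k-c_{k+1}$.
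4. Make the remaining coordinates of group $1$ independent, with variance $1/\beta_1$.

Let $N$ be the number of blocks created in items 2 and 3. When a group's own turn comes in items 2–4, only an $O(1/n)$ fraction of its coordinates has been used. Diagonal entries of $\min(B,I)$ lie in $[0,1]$, so those coordinates contribute $O(1/n)$ to $w_a$.

**Step 5: solving Eq. (3).** Fix $l$ and write $\tau_0=\xi n^{2l}$. Let $M\to\infty$ and then $n\to\infty$, and apply Eq. (9).

For a triple of type $k>l$, the vector $\hat v$ tends to $(0,0,1)$, so the first diagonal entry tends to $F_0(\tau_a)$. For type $k\le l$, the third entry of $\hat v$ tends to zero, so the limit is $F_1(\tau_a,\tau_{a-1})$.

For a pair, the first diagonal entry tends to $1$ if $k>l$, to $\tau_1/(\tau_1+\xi)$ if $k=l$, and to $0$ if $k<l$.

Hence, uniformly on compact subsets of $\{\xi>0,\ \tau_1,\dots,\tau_h>\|p\|^2\}$,

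$$
\begin{aligned}
w_1&\to1/(\beta_1\tau_1),\\
w_0&\to c_{l+1}+(c_l-c_{l+1})\,\tau_1/(\tau_1+\xi),\\
w_a&\to(1-\pi^a_l)F_0(\tau_a)+\pi^a_lF_1(\tau_a,\tau_{a-1})\qquad(2\le a\le h).
\end{aligned}
$$

All these limits equal $1/\beta_l$ when $\tau_a=t^a_l$ for $a\ge1$ and $\xi$ has a suitable value $\xi_l>0$. Each limit strictly decreases in its own variable, which is $\xi$ for group $0$ and $\tau_a$ for the others.

We choose a box around this point on whose faces the limits minus $1/\beta_l$ have the Poincaré–Miranda signs. First take an interval for $\tau_h$ of radius less than $\delta/4$. The signs at its endpoints hold when $\tau_{h-1}=t^{h-1}_l$, and hence for $\tau_{h-1}$ in a small interval. Continue in this way down to $\tau_2$. Then choose an interval around $\xi_l$. Finally, take the interval for $\tau_1$ small enough for both group $2$ and group $0$.

There are finitely many $l$, and the signs are strict. We can therefore fix $n$ large, then $M$ large, so that the signs hold for the actual functions $w_a-1/\beta_l$. They persist when we add a sufficiently small multiple of $I$ to make $C\succ0$. Thus Eq. (3) at $\beta_l$ has a solution $T_l$ in the box.

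At $T_l$, each of the $N$ blocks has exactly one eigenvalue above $1$. The coordinates from item 4 have none, because $\tau_1>\|p\|^2>1/\beta_1$. Probe $i$ lies above its threshold exactly when $i\le r_l$. Hence $\nu(T_l)=N+r_l$.

**Step 6: one variance per coordinate.** No block contains two coordinates of the same group. The principal submatrix of $\min(B(T_l),I)$ on each group is therefore diagonal.

Each $n_a$ is a power of two, so there is an orthogonal matrix $O_a$ with all entries $\pm n_a^{-1/2}$. The matrix $O=\bigoplus_aO_a$ commutes with every $T_l$. Replacing $C$ by $OCO^\top$ thus conjugates $\min(B(T_l),I)$ by $O$. Each diagonal entry becomes its group average $1/\beta_l$, and $\nu(T_l)$ is unchanged.

So $T_l$ solves Eq. (3) for the partition into single coordinates, and Proposition 2 gives $r(\beta_l)=N+r_l$. $\square$

Corollary 1 follows from Theorem 1 and from Theorem 2 with $(r_1,r_2)=(0,1)$.

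### A.6 Proof of Theorem 3

Put $\bar r=\max_lr_l$ and $n=m+\bar r\ge2$. For a large number $Q$ and $1\le j\le m$, let $e_j=Q^{-2j}$ and $\gamma_j=Q^{-j/2}$. For $\delta>0$, define

$$
g(\delta)=\sum_j\gamma_j^2\frac{ne_j-\delta}{(\delta+e_j)^2},\qquad
S(\delta)=(1+\delta)\sum_j\frac{\gamma_j^2e_j}{(\delta+e_j)^2}.
$$

At $\delta=ce_l$ with $c\ge1$, the $l$-th term of $g$ is $Q^l(n-c)/(1+c)^2$. Every other term has absolute value at most $n\gamma_j^2/\max(e_j,e_l)\le nQ^{l-1}$. We can therefore fix $Q$ so large that:

- $g(e_l)>0>g(2ne_l)$ for every $l$;
- the intervals $I_l=[e_l,2ne_l]$ are disjoint;
- $\sum_je_j<1$.

Since every $e_j<1$, the positive function $S$ is strictly decreasing.

**The data.** Group 2 has two coordinates: a *hub* of variance $1$ and a coordinate of variance $\varepsilon^4$. Group 1 has $2n$ coordinates:

- $m$ coordinates, the $j$-th having variance $1-e_j$ and covariance $\varepsilon\gamma_j$ with the hub;
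- $\bar r$ probes, the $i$-th having variance $1-\varepsilon^4(i-\frac12)$;
- one coordinate of variance $\sum_je_j$;
- $n-1$ coordinates of variance $\varepsilon^4$.

All other covariances vanish, so $C\succ0$ for small $\varepsilon>0$.

**The count.** Fix $l$, and take $\tau_1=1-\varepsilon^4(r_l-1)$ and $\tau_2=1/(1+\delta)$ with $\delta\in I_l$. For small $\varepsilon$, the block of $B$ containing the hub has exactly one eigenvalue $\Lambda$ above $1$. Exactly $r_l-1$ probes exceed their threshold, and no other independent coordinate does. Thus $\nu(T)=r_l$.

**The equations.** Let $f$ be the unit eigenvector for $\Lambda$, and let $\mu$ be its squared norm on group 1. Perturbation of a simple eigenvalue gives, uniformly on $I_l$,

$$
\Lambda=1+\delta+\varepsilon^2(1+\delta)\sum_j\frac{\gamma_j^2}{\delta+e_j}+O(\varepsilon^3),\qquad
\mu=\varepsilon^2(1+\delta)\sum_j\frac{\gamma_j^2}{(\delta+e_j)^2}+O(\varepsilon^3).
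$$

On this block, $\min(B,I)=B-(\Lambda-1)ff^\top$. Summing the diagonal entries over each group gives

$$
2n\,w_1=n-\delta\mu+O(\varepsilon^3),\qquad 2w_2=1-\varepsilon^2S(\delta)+O(\varepsilon^3).
$$

Therefore

$$
w_1-w_2=\frac{\varepsilon^2(1+\delta)}{2n}\,g(\delta)+O(\varepsilon^3).
$$

For small $\varepsilon$, this difference changes sign on $I_l$, so it vanishes at some $\delta_l\in I_l$. At that point Eq. (3) holds with

$$
\beta_l:=1/w_2=2+2\varepsilon^2S(\delta_l)+O(\varepsilon^3).
$$

The intervals $I_l$ are disjoint, compact and independent of $\varepsilon$, and they move toward zero as $l$ grows. Since $S$ is positive and strictly decreasing, $2<\beta_1<\dots<\beta_m$ for small $\varepsilon$. Proposition 2 gives $r(\beta_l)=r_l$. $\square$

### A.7 Proof of Corollary 2

For any model with finite loss, put $K=\mathbb E\,\mathrm{Cov}(x|z)\preceq C$. The expected KL term is at least the mutual information $I(x;z)$. The Gaussian maximum entropy bound and the concavity of $\log\det$ give

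$$
I(x;z)\ge\tfrac12\log(\det C/\det K).
$$

In particular, $K\succ0$. The second moment of $x-f(z)$ is at least $K$, with equality only if $f(z)=\mathbb E[x|z]$ almost surely. Hence $2L_\beta\ge\Phi(K)$, with the same additive constant dropped as in Eq. (2).

By Appendix A.2, the linear model attains $\min\Phi$, and the only minimizer of $\Phi$ is $K(T_\beta)$. Every optimal model therefore has $f(z)=\mathbb E[x|z]$ and $\mathrm{Cov}\,f(z)=C-K(T_\beta)$. This matrix has rank $\nu(T_\beta)=r(\beta)$. $\square$
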